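# A Short Proof of Finite-time Convergence for Dynamical Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu, Zheng and Barbot modified the Locally Competitive Algorithm (LCA) by a fractional power, and their main theorem states that the resulting system solves the $\ell_1$ regularized least squares problem in finite time. This paper gives a short, elementary proof. The cost is quadratic on each of finitely many sign patterns, which forces the output to stop moving in finite time. The nodes then decouple into scalar equations, each of which settles in finite time. The proof needs no specially constructed Lyapunov function, invariance principle or analysis of switching. It also needs neither the restricted isometry property nor a unique minimizer, so the theorem holds for every dictionary.

**Index Terms**—Sparse Recovery, $\ell_1$-minimization, Locally Competitive Algorithm, Finite-time Convergence

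## I. INTRODUCTION

Sparse Recovery (SR) estimates a vector with few nonzero entries from measurements $y\in\mathbb R^M$ taken through a dictionary $\Phi\in\mathbb R^{M\times N}$. A standard formulation [1] is

$$x^*\in\arg\min_{x\in\mathbb R^N}f(x),\qquad f(x)=\tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1, \tag{1}$$

with $\lambda>0$. The LCA [2] is a dynamical system for solving (1) on analog hardware, and its asymptotic convergence is studied in [3]–[5]. Yu, Zheng and Barbot [6] applied a signed fractional power to each component of its right-hand side in order to reach the solution in finite time. Later works [7]–[9] design other systems, with fixed-time guarantees. The present paper concerns the system of [6] itself.

### A. Background on Finite-time Convergence

Throughout, $\alpha\in(0,1)$, $\beta=(1+\alpha)/2<1$, $\operatorname{sgn}(0)=0$, and $[\omega]^\alpha=|\omega|^\alpha\operatorname{sgn}(\omega)$, applied element-wise to vectors.

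One classical fact is used (see [10]). Let $e\ge0$ be locally Lipschitz on an interval starting at $t_0$, and let $k>0$. On that interval,

$$\dot e\le-ke^\beta\ \text{ a.e.}\quad\Longrightarrow\quad e(t)=0\ \text{ for }\ t\ge t_0+\frac{e(t_0)^{1-\beta}}{k(1-\beta)}. \tag{2}$$

Indeed, $e$ is nonincreasing, and $e^{1-\beta}$ has derivative at most $-k(1-\beta)$ a.e. while $e>0$. Taking $e=\omega^2$ and $k=2$ shows that every solution of the scalar equation

$$\dot\omega=-[\omega]^\alpha \tag{3}$$

vanishes from time $t_0+|\omega(t_0)|^{1-\alpha}/(1-\alpha)$ on.

### B. Motivations

The argument in [6] seeks one function that satisfies (2) and controls the whole state. The cost $f$ cannot serve, because it does not see the nodes below the threshold. However, those nodes do not influence any other node. It is therefore enough to use the cost to show that the *output* stops moving. After that, each node is a copy of (3).

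Section II states the theorem and Section III proves it. Section IV compares the proof with earlier work, and Section V concludes.

## II. THE DYNAMICAL SYSTEM FOR SPARSE RECOVERY

### A. Preliminaries on LCA

For a state $u\in\mathbb R^N$, define the output $a$ and the residual $r$ by

$$a=T_\lambda(u)=\max(|u|-\lambda,0)\cdot\operatorname{sgn}(u),\qquad r=u-a+\Phi^T(\Phi a-y). \tag{4}$$

The LCA is the system $\tau\dot u=-r$, where $\tau>0$ is a time constant.

Node $i$ is *active* if $a_i\neq0$. Call $\sigma=\operatorname{sgn}(a)\in\{-1,0,1\}^N$ the *pattern* of $u$, and let $D=\operatorname{diag}(|\sigma_1|,\dots,|\sigma_N|)$ be the projection onto the active nodes. An active node has $u_i-a_i=\lambda\sigma_i$, so

$$Dr=D\Phi^T(\Phi a-y)+\lambda\sigma. \tag{5}$$

The analysis in [6] assumes the Restricted Isometry Property (RIP).

**Assumption 1** (RIP). *There is $\delta_s\in(0,1)$ such that $(1-\delta_s)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_s)\|x\|_2^2$ whenever $x$ has at most $s$ nonzero entries.*

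### B. The Finite-time System

In this notation, the system of [6, eq. (7)] is

$$\tau\dot u(t)=-[r(t)]^\alpha,\qquad \hat x(t)=a(t). \tag{6}$$

Its right-hand side is continuous in $u$ and grows at most linearly. Hence a $C^1$ solution exists from every initial state, and every solution extends to $[0,\infty)$. The results below hold for every solution, so uniqueness of trajectories is not needed.

Theorem 2 of [6] asserts that, under Assumption 1, the state reaches its equilibrium point and the output reaches the solution of (1) in finite time. The following statement contains it.

**Theorem 1.** *Let $\Phi$ and $y$ be arbitrary, $\lambda,\tau>0$ and $\alpha\in(0,1)$. For every solution of (6) there are a time $t_f<\infty$, an equilibrium point $u^*$ and a minimizer $x^*$ of (1) such that*

$$u(t)=u^*\quad\text{and}\quad\hat x(t)=x^*\qquad\text{for all }t\ge t_f.$$

*If (1) has only one minimizer, then (6) has only one equilibrium point.*

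**Remark 1.** In [6] the minimizer is regarded as unique under Assumption 1. This can fail (see Example 1), and Theorem 1 covers both cases.

## III. PROOF OF CONVERGENCE IN FINITE TIME

The proof has three steps. Subsection A shows that equilibria solve (1). Subsection B computes the decrease of the cost. Subsection C bounds that decrease from below and proves the theorem. Subsection D is a supplement on the settling time. By rescaling time, we take $\tau=1$.

### A. Solution Equivalence

**Lemma 1.** *The output of an equilibrium point minimizes $f$, and it determines the equilibrium point.*

*Proof.* We have $|u_i-a_i|\le\lambda$ for every node and $u_i-a_i=\lambda\sigma_i$ for active nodes. Thus $u-a$ is a subgradient of $\lambda\|\cdot\|_1$ at $a$, and $r$ is a subgradient of the convex function $f$ at $a$. At an equilibrium $r=0$, so $a$ is a minimizer and $u=a-\Phi^T(\Phi a-y)$. $\square$

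### B. Decrease of the Cost

Fix a solution of (6) and put $V(t)=f(a(t))$. Since $u$ is $C^1$ and $T_\lambda$ is Lipschitz, $a$ and $V$ are locally Lipschitz in $t$.

**Lemma 2.** *For almost every $t$,*

$$\dot a=-[Dr]^\alpha,\qquad \dot V=-\|Dr\|_{1+\alpha}^{1+\alpha}\le-\|Dr\|_2^{2\beta}. \tag{7}$$

*On any interval where $V$ is constant, each $r_i$ solves (3).*

*Proof.* At almost every $t>0$, all the functions $|a_i|$ are differentiable. Fix such a $t$. If $a_i(t)=0$, then $|a_i|$ has a minimum at $t$, so $|a_i|$, and hence $a_i$, has derivative zero there. If $a_i(t)\ne0$, then $a_i=u_i-\lambda\sigma_i$ and $|a_i|=\sigma_ia_i$ near $t$, with $\sigma_i$ constant. Therefore $\dot a=D\dot u=-[Dr]^\alpha$, and by (5),

$$\dot V=\big(\Phi^T(\Phi a-y)+\lambda\sigma\big)^TD\dot u=(Dr)^T\dot u=-\|Dr\|_{1+\alpha}^{1+\alpha}.$$

The inequality in (7) holds because $\|\cdot\|_{1+\alpha}\ge\|\cdot\|_2$.

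If $V$ is constant on an interval, then (7) gives $Dr=0$ and $\dot a=0$ a.e. on it. So $a$ is constant there, and (4) gives $\dot r=\dot u=-[r]^\alpha$. $\square$

### C. Finite-time Convergence

The next lemma involves only linear algebra.

**Lemma 3.** *There are $c>0$ and, for each pattern $\sigma$, a level $m_\sigma\in[-\infty,\infty)$, all depending only on $\Phi,y,\lambda$, such that every state with pattern $\sigma$ satisfies*

$$f(a)\ge m_\sigma\quad\text{and}\quad\|Dr\|_2^2\ge c\,\min\{1,\ f(a)-m_\sigma\}. \tag{8}$$

*Proof.* Fix $\sigma$, and hence $D$. On all of $\mathbb R^N$ define

$$q(x)=\tfrac12\|y-\Phi Dx\|_2^2+\lambda\sigma^Tx,\qquad m_\sigma=\inf q.$$

Then $\nabla q(x)=Bx-h$, where $B=D\Phi^T\Phi D$ is positive semidefinite and $h=D\Phi^Ty-\lambda\sigma$. A state with pattern $\sigma$ has $Da=a$. Thus $f(a)=q(a)\ge m_\sigma$, and $Dr=Ba-h$ by (5).

1) If $h\notin\operatorname{range}B$, then $\|Dr\|_2^2\ge\operatorname{dist}(h,\operatorname{range}B)^2>0$.

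2) If $h=Bx_0$, then $x_0$ minimizes $q$. Let $d=a-x_0$, and let $\mu$ be the least positive eigenvalue of $B$ (take $\mu=1$ if $B=0$). Then
$$\|Dr\|_2^2=d^TB^2d\ge\mu\,d^TBd=2\mu\,(f(a)-m_\sigma).$$

In either case (8) holds for this pattern with a positive constant. Let $c$ be the least of these finitely many constants. $\square$

*Proof of Theorem 1.* By (7), $V$ decreases to a limit $V_\infty\ge0$. Put $e=V-V_\infty$. Since there are finitely many patterns, we can choose $t_0$ so large that $e(t_0)\le1$ and every pattern occurring on $[t_0,\infty)$ occurs at arbitrarily large times.

For such a pattern $\sigma$, we have $m_\sigma\le V(t)$ at arbitrarily large times, so $m_\sigma\le V_\infty$. Hence $\min\{1,V-m_\sigma\}\ge e$ on $[t_0,\infty)$, and (7) and (8) give

$$\dot e\le-c^\beta e^\beta\qquad\text{a.e. on }[t_0,\infty).$$

By (2), $V$ is constant from some finite time $t_1$ on. By Lemma 2, each $r_i$ solves (3) on $[t_1,\infty)$, so $r=0$ from some finite time $t_f$ on. The state then rests at an equilibrium point, and Lemma 1 gives the remaining claims. $\square$

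### D. Convergence Time

Theorem 1 is now proved. The same lemmas also show that the settling time is uniformly bounded over any bounded set of initial states, as the notion of finite-time stability in [6, Definition 1] requires.

**Proposition 1.** *Let $V_0=V(0)$ and $R=\lambda+\|\Phi\|_2\sqrt{2V_0}$. The least time $t_f$ in Theorem 1 satisfies*

$$t_f\le\frac{V_0}{c^\beta}+\frac{3^N}{1-\alpha}\left(\frac2{c^\beta}+R^{1-\alpha}\right). \tag{9}$$

*If the minimizer of (1) is unique, then $u^*$ is also Lyapunov stable.*

*Proof.* Since $V\le V_0$, (4) gives $\|r\|_\infty\le R$. If $r$ vanishes at some time, then $V=\min f$ from that time on, and $r$ stays zero by Lemma 2. So $r\ne0$ on $[0,t_f)$. Divide this interval according to the current pattern $\sigma$ and the gap $V-m_\sigma$.

1) Where $V-m_\sigma>1$, we have $\dot V\le-c^\beta$ a.e. Over all patterns together, these times have measure at most $V_0/c^\beta$.

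2) Fix $\sigma$. On the interval where $0<V-m_\sigma\le1$, the function $(V-m_\sigma)^{1-\beta}$ is nonincreasing with values in $(0,1]$. Its derivative is at most $-(1-\beta)c^\beta$ at almost every time when the pattern is $\sigma$. These times have measure at most $2/((1-\alpha)c^\beta)$.

3) Fix $\sigma$. The times before $t_f$ with $V=m_\sigma$ form an interval on which $r\ne0$ and each $r_i$ solves (3). Its length is at most $R^{1-\alpha}/(1-\alpha)$.

Summing over the $3^N$ patterns gives (9).

Now let $x^*$ be unique and fix $\eta>0$. Since $f$ is continuous and coercive, its sublevel sets shrink to $x^*$ as the level decreases to $\min f$. So if $u(0)$ is close enough to $u^*$, the vector $w=(\Phi^T\Phi-I)(a-x^*)$ satisfies $\|w\|_\infty\le\eta$ at all times. As $r=u-u^*+w$, each $|u_i-u_i^*|$ decreases whenever it exceeds $\eta$. Hence the bound $\|u-u^*\|_\infty\le\eta$ persists. $\square$

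For general $\tau$, the bound (9) is multiplied by $\tau$. It is not meant to be sharp.

## IV. DISCUSSIONS

The only earlier proof we know for system (6) is the one in [6]. It uses six lemmas and an intermediate convergence theorem. These concern, among other things, Zeno behavior, boundedness, an integral-type Lyapunov function $E$, LaSalle's theorem, the end of switching and a spectral bound derived from the RIP. Of that material, the present proof retains only the optimality condition and the derivative of the cost, and both are proved above. The rest is replaced by Lemma 3 and the decoupling in Lemma 2.

The shorter route also avoids three difficulties in [6].

First, [6, eq. (10)] treats $r$ as the gradient of $E$, but $r$ is in general not a gradient field. On an open region where node $j$ is active and node $i$ is not, $\partial r_i/\partial u_j=(\Phi^T\Phi)_{ij}$, whereas $\partial r_j/\partial u_i=0$. Lemma 3 uses only that the active part $Dr$ is a gradient on each pattern.

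Second, [6, Lemma 5] takes the end of switching from the theory of the unmodified LCA and omits the case $|u_i^*|=\lambda$. Here the number of switches plays no role, and equilibria on the threshold need no separate treatment.

Third, Assumption 1 does not make the minimizer unique.

**Example 1.** Let $s\ge2$, $\Phi=[\,I_s\ \ s^{-1}\mathbf 1\,]$ and $y=2\lambda\mathbf 1$, where $\mathbf 1$ is an all-ones vector. Any $s$ columns of $\Phi$ are independent and $\|\Phi\|_2^2=1+1/s<2$, so Assumption 1 holds. For $0\le\theta\le\lambda$, put $x=(\lambda-\theta,\dots,\lambda-\theta,s\theta)^T$. The state $u=x+\lambda\mathbf 1$ has $a=x$ and $r=0$. By Lemma 1, all these $x$ minimize $f$.

The ingredients of the proof have precedents. Lemma 1 and the decrease of the cost are standard for the LCA [2], [3], [5], and they appear for system (6) in [6, Lemmas 1 and 3]. Tang [5, Lemma 4] solves for the inactive nodes of the LCA when the output is constant, in order to identify a LaSalle invariant set. That is the closest precedent for the decoupling step.

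Case 2 of Lemma 3 is the Polyak–Łojasiewicz inequality for a convex quadratic [11]. The function $f$ itself is known to satisfy a Łojasiewicz inequality with exponent $1/2$, by way of error bounds [12], [13]. Lemma 3 needs no such bound, because it compares $f(a)$ with a level attached to the pattern and never has to identify that level with $\min f$.

Łojasiewicz inequalities were applied to networks with nonisolated equilibria in [14], [15], and to the LCA in [4], where the output is likewise treated before the state. A gap in [4] is reported in [5]. For smooth costs, such inequalities give finite-time convergence of rescaled gradient flows [16], [17].

The contribution here is the way these ideas are combined. A pattern-wise inequality for the active nodes makes the output exactly constant after a finite time, and convergence of the state and optimality both follow from that.

## V. CONCLUSION

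The system of Yu, Zheng and Barbot converges in two finite stages. The cost first brings the output to rest, and the scalar equation (3) then brings the remaining nodes to rest. This proves their theorem for every exponent $\alpha\in(0,1)$ and every initial state, with no condition on the dictionary.
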